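# Exponentially Many Newton Steps for Quadratic Programs with Linear Complementarity Constraints on a Five-Point Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ye proposed a Newton-like method for a class of quadratic programs with linear complementarity constraints and proved that it finds a KKT point in one step from nearby starting points. We show that exponentially many steps can be needed just outside the one-step ball. This happens for the five-point discretization of tracking control of $-\Delta y+\lambda\max(0,y)=u$, for every fixed $\lambda>0$ and every fixed positive control cost. On each sufficiently fine grid with $n$ nodes we construct mesh-dependent targets for which the problem has exactly one stationary point, which is nondegenerate and has a positive adjoint state. From a start that differs from this point in six components, the method reaches it only after $2^{\Omega(n)}$ steps. When the smoothing parameter is zero, $2^n$ is an upper bound for successful runs. For fixed rational parameters, deciding whether the method reaches the solution is PSPACE-hard, and it is PSPACE-complete when the smoothing parameter is zero.

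**Key words:** Complementarity constraints, Newton-like method, nonsmooth optimal control, exponential lower bound, PSPACE.

## 1 Introduction

Let $\Omega=(0,1)^2$ and let $1/h$ be an integer. Let $A$ be the five-point discretization of $-\Delta$ with zero boundary values on the $n=(1/h-1)^2$ interior nodes. For fixed $\alpha,\lambda>0$ and given $y_d,u_d\in R^n$, we study

$$\begin{array}{ll}\min & \frac12|y-y_d|^2+\frac\alpha2|u-u_d|^2\\ \text{s.t.} & Ay+\lambda\max(0,y)=u.\end{array}\tag{1.1}$$

The constraint is equivalent to $0\le u-Ay\perp u-Ay-\lambda y\ge0$. Thus (1.1) is the quadratic program of Chen and Ye [7] with $H=M=N=I$, $D=\lambda I$ and no control constraints. It is the basic elliptic control problem in that class [6, 8].

**Definition 1.1** *A pair $z=(y,s)$, with control $u=u_d+s/\alpha$, is called stationary if*

$$y+(A+\lambda\chi)s=y_d,\qquad (A+\lambda\chi)y-s/\alpha=u_d\tag{1.2}$$

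*for a diagonal matrix $\chi$ with entries in $[0,1]$ such that $\chi_i=1$ if $y_i>0$ and $\chi_i=0$ if $y_i<0$. It is called nondegenerate if no component of $y$ is zero.*

This is C-stationarity, so every M-stationary point and every local minimizer is stationary. A nondegenerate stationary point is a KKT point in the sense of [7] and satisfies all the constraint qualifications considered there. If also $s\ge0$, it is the unique global minimizer [7, Theorem 2.1]. It then solves the convex quadratic program obtained by dropping the orthogonality condition, and so it can be computed in polynomial time.

Let $E(y)$ be the diagonal matrix with entry $1$ where $y_i>0$ and $0$ elsewhere. For $\epsilon>0$, let $E_\epsilon(y)$ have entry $0$ for $y_i\le\epsilon$, entry $1$ for $y_i\ge2\epsilon$, and be linear in between. Put $E_0=E$. For (1.1), the Newton-like method [7, (4.3)] defines $z^{k+1}$ by

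$$\begin{aligned}y^{k+1}+(A+\lambda E_\epsilon(y^k))s^{k+1}&=y_d,\\ (A+\lambda E(y^k))y^{k+1}-s^{k+1}/\alpha&=u_d.\end{aligned}\tag{1.3}$$

By [7, Theorem 4.1], it finds a KKT point $z^*$ in one step if $\|y^0-y^*\|_\infty\le\epsilon\le\bar r/3$, where $\bar r$ is the smallest positive component of $y^*$.

There are reasons to expect more. Since $A$ is an M-matrix, Newton's method for the state equation alone is monotone and stops after $O(n)$ steps; compare [5, 15]. For linear elliptic control with bounds, the primal-dual active set method converges globally when $\alpha$ is large enough [4]. One might therefore hope that (1.3) is efficient when $\lambda$ is small, $\alpha$ is large, or the stationary point is unique and $s^*>0$.

We know of no earlier lower bound for (1.3). Related Newton methods can cycle for specially chosen P-matrices [3] and positive definite matrices [1]. Christof, Clason, Meyer and Walther [8] observed failure of another Newton method for this control problem in a degenerate example with small $\alpha$. Papadopoulos and Hintermüller [17] study the growth of active set iteration counts under mesh refinement. Exponential and PSPACE lower bounds are known for policy iteration, the simplex method and the classical active set method [2, 10, 11], but those constructions design the constraint matrix. In (1.1) all matrices are prescribed, and only the targets and the start can be chosen.

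We prove the following for every fixed $\alpha,\lambda>0$, where $r=\min_i|y_i^*|$.

- A nondegenerate stationary point is found in one step whenever $\|y^0-y^*\|_\infty<r-2\epsilon$. For $\epsilon=0$, a run that reaches it takes at most $2^n$ steps. Both facts are elementary (Proposition 2.1).
- For given $\epsilon\ge0$, every sufficiently fine grid admits targets for which each ball of radius greater than $r+2\epsilon$ contains a start that reaches $z^*$ only after $2^{\Omega(n)}$ steps. Here $z^*$ is the only stationary point, $s^*>0$, $r=\bar r$ and $\epsilon\le\bar r/3$. The same targets work for all smaller $\epsilon$ (Theorem 5.2).
- For rational $\alpha$ and $\lambda$, deciding whether (1.3) reaches $z^*$ is PSPACE-hard, even when $z^*$ is the only stationary point, is nondegenerate and has $s^*>0$. For $\epsilon=0$ this problem is PSPACE-complete (Theorem 5.3).

The proof makes the signs of the iterates simulate a Turing machine with $\Omega(n)$ tape squares. Small clusters of nodes store bits and communicate through lattice multipole fields. A cycle of length two, driven by twelve nodes, acts as a clock. It also lowers the adjoint state enough to permit the weights of both signs that multipoles require. When the machine accepts, the clock stops and the iteration reaches $z^*$. Using a clock to direct signals through symmetric couplings is an idea from the theory of threshold networks [14, 16].

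We use the following notation. Vectors are identified with grid functions and with diagonal matrices, and subsets of $\Omega$ with the nodes they contain. We write $\langle f,g\rangle=h^2\sum f_ig_i$, $\|f\|_p^p=h^2\sum|f_i|^p$ and $|X|=h^2\#X$. The grid function $\delta_x$ equals $h^{-2}$ at $x$ and zero elsewhere. A pair $g$ has components $g_y,g_s$, its norm is the larger of their norms, and $Jg=(g_s,g_y)$. The symbol $o(1)$ refers to $h\to0$.

## 2 Newton steps with frozen patterns

This section collects estimates for a single step that are uniform in the mesh. For $\chi\in[0,1]^n$, put $G_\chi=A+\lambda\chi$ and

$$\mathcal M_\chi z=(y+G_\chi s,\ G_\chi y-s/\alpha)=\mathcal M_0z+\lambda\chi Jz.$$

With $R_\chi=(I+\alpha G_\chi^2)^{-1}$ and $S_\chi=\alpha G_\chi R_\chi$, we have

$$\mathcal M_\chi^{-1}(f_1,f_2)=(R_\chi f_1+S_\chi f_2,\ S_\chi f_1-\alpha R_\chi f_2).\tag{2.1}$$

We say that $y$ has *pattern* $\chi$ if $E(y)=E_\epsilon(y)=\chi$. The next iterate is then $Z(\chi):=\mathcal M_\chi^{-1}(y_d,u_d)$. We will prescribe $z^*$ and $\chi^*$ and define the targets by $(y_d,u_d)=\mathcal M_{\chi^*}z^*$. In that case

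$$Z(\chi)=z^*-\lambda\mathcal M_\chi^{-1}(\chi-\chi^*)Jz^*.\tag{2.2}$$

**Proposition 2.1** *Let $z^*$ be a nondegenerate stationary point and let $r=\min_i|y_i^*|$.*

1. *If $\|y^0-y^*\|_\infty<r-2\epsilon$, then $z^1=z^*$.*
2. *If $\epsilon=0$ and (1.3) reaches $z^*$, then it does so within $2^n$ steps.*

**Proof:** In the first case, $y^0$ has pattern $E(y^*)$. In the second, each iterate is determined by the preceding pattern, so no pattern occurs twice before $z^*$ is first reached. ∎

**Lemma 2.1** *There is a constant $C_0$, depending only on $\alpha$ and $\lambda$, such that for all $\chi,\chi'\in[0,1]^n$,*

$$\|\mathcal M_\chi^{-1}z\|_\infty\le C_0\|z\|_2,\quad \|G_\chi^{-1}f\|_\infty\le C_0\|f\|_2,\quad \|R_\chi f\|_\infty\le C_0\|f\|_1,\tag{2.3}$$

$$\|(R_\chi-R_{\chi'})f\|_\infty\le C_0\,|\{\chi\ne\chi'\}|^{1/2}\,\|f\|_1.\tag{2.4}$$

**Proof:** The functions $\varphi_\nu(x)=2\sin(\nu_1\pi x_1)\sin(\nu_2\pi x_2)$, $1\le\nu_1,\nu_2<1/h$, form an orthonormal eigenbasis of $A$, with eigenvalues at least $4|\nu|^2$. Since $\sum|\nu|^{-4}<\infty$,

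$$\|f\|_\infty\le C\|Af\|_2\le C(1+\lambda)\|G_\chi f\|_2.\tag{2.5}$$

Each of $R_\chi^{1/2}$, $R_\chi$ and $S_\chi$ is $G_\chi^{-1}$ times a uniformly bounded function of $G_\chi$. Hence each is uniformly bounded from the 2-norm to the maximum norm and, by symmetry, from the 1-norm to the 2-norm. This gives (2.3). The resolvent identity and (2.1) give

$$R_\chi-R_{\chi'}=-\lambda R_\chi(\chi-\chi')S_{\chi'}-\lambda S_\chi(\chi-\chi')R_{\chi'},$$

and (2.4) follows from Hölder's inequality. ∎

The continuous counterparts of $R_0$ and $S_0$ have the symmetric kernels

$$\mathsf R(x,x')=\sum_{\nu_1,\nu_2\ge1}\frac{\varphi_\nu(x)\varphi_\nu(x')}{1+\alpha\pi^4|\nu|^4},\qquad \mathsf S=-\alpha\Delta_x\mathsf R.$$

The series converges in $C^1(\bar\Omega\times\bar\Omega)$, and $(1+\alpha\Delta^2)\mathsf R(\cdot,x')$ is the Dirac mass at $x'$. By elliptic regularity, both kernels are real analytic in $\Omega\times\Omega$ off the diagonal.

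**Lemma 2.2** *Let $U_0\subset\Omega$ be a closed square.*

1. *If $\mathcal M_0z=0$ on $U_0$ and $h$ is small, then on each compact subset of the interior of $U_0$, the difference quotients of $z$ of any fixed order are at most $C\|1_{U_0}z\|_2$ in absolute value. The constant is independent of $h$ and $z$.*
2. *Uniformly in the nodes $x,x'$, we have $(R_0\delta_{x'})(x)=\mathsf R(x,x')+o(1)$ and $(S_0\delta_{x'})(x)=O(\log(1/h))$.*
3. *If nodes $a_h$ tend to $a\in\Omega\setminus U_0$, then $S_0\delta_{a_h}=\mathsf S(\cdot,a)+o(1)$ uniformly on $U_0$.*

**Proof:** The first part is the classical argument of [9]. For a smooth cutoff $\zeta$, summation by parts gives

$$\|\nabla_h(\zeta f)\|_2^2=\langle\zeta^2f,Af\rangle+\sum_{\text{edges }xx'}f(x)f(x')(\zeta(x)-\zeta(x'))^2.$$

Since $Ay=s/\alpha$ and $As=-y$, this bounds the first difference quotients of $z$ in the 2-norm on a smaller square. They solve the same equations, so the estimate can be iterated. Applying (2.5) after another cutoff gives the pointwise bounds.

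The second part follows from the sine expansions, whose terms are $O(|\nu|^{-4})$ and $O(|\nu|^{-2})$ respectively. In the third, the functions $S_0\delta_{a_h}$ are bounded in the 2-norm, and their sine coefficients converge to those of $\mathsf S(\cdot,a)$. The first part, on a slightly larger square, makes them uniformly bounded and uniformly Lipschitz on $U_0$. The Arzelà–Ascoli theorem finishes the proof. ∎

## 3 A cycle of length two

We now construct the clock. In a small square, its two states must be close to each other while both lie far from the solution. We begin with point sources in the continuum.

**Lemma 3.1** *There are a closed square $U_0\subset\Omega$ and a constant $C_1$ with the following property. For every $\tau>0$ there are distinct points $a_1,\dots,a_6\in\Omega\setminus U_0$ and numbers $f_i^j$, $j=0,1$, such that*

$$p^j=\sum_i f_i^j\,\mathsf R(\cdot,a_i),\qquad q^j=\sum_i f_i^j\,\mathsf S(\cdot,a_i)$$

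*satisfy*

*(a) $(-1)^{i+j}f_i^j>0$ and $(-1)^{i+j}p^j(a_i)>3$;*

*(b) $3<-p^0<C_1$ and $3<q^0<C_1$ on $U_0$;*

*(c) $0<p^1-p^0<\tau$ and $|q^1-q^0|<\tau$ on $U_0$.*

**Proof:** Let $a$ be the centre of $\Omega$ and put

$$p=\partial_{x_1'}\mathsf R(\cdot,a)-\mathsf R(\cdot,a),\qquad q=\partial_{x_1'}\mathsf S(\cdot,a)-\mathsf S(\cdot,a).$$

Reflection symmetry gives $p(a)=-\mathsf R(a,a)<0$. The kernel $\mathsf S$ differs from the Green function of $-\Delta$ by a sine series with coefficients $O(|\nu|^{-6})$. Hence

$$q(a+(t,0))=\frac{1/t+\log t}{2\pi}+O(1)\qquad(t\downarrow0).$$

So there is a closed square $U_0\not\ni a$ on which $p<0<q$ and $\mathsf R(\cdot,a)>0$. Choose $\Lambda_0$ and $C_1$ so that $-\Lambda_0p$ and $\Lambda_0q$ lie in $[4,C_1-1]$ on $U_0$.

For large $\Lambda$ and small $\rho>0$, take the regular hexagon $a_i=a+\rho(\cos\frac{i\pi}3,\sin\frac{i\pi}3)$ and the weights

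$$f_i^j=(-1)^{i+j}\frac{\Lambda}{\rho^2}+\Lambda_0\left(\frac{\cos(i\pi/3)}{3\rho}-\frac16\right)+j\sqrt\rho.$$

The alternating sum over the hexagon annihilates polynomials of degree at most two. For fixed $\Lambda$, Taylor's formula therefore gives, uniformly on $U_0$,

$$(p^j,q^j)=\Lambda_0(p,q)+6j\sqrt\rho\,\big(\mathsf R(\cdot,a),\mathsf S(\cdot,a)\big)+O(\rho).$$

Thus (b), (c) and the first part of (a) hold for small $\rho$.

The function $\mathsf R(x,x')-|x-x'|^2\log|x-x'|/(8\pi\alpha)$ is bounded and has a bounded bilaplacian in $x'$. Interior estimates bound it in $C^3$ for $x'$ near $a$, uniformly in $x$. The distances in the hexagon are $\rho$, $\sqrt3\rho$ and $2\rho$, so

$$\begin{aligned}\sum_l(-1)^{i+l}\mathsf R(a_i,a_l)&=\frac{\rho^2}{8\pi\alpha}\big(-2\log\rho+6\log(\sqrt3\rho)-4\log(2\rho)\big)+O(\rho^3)\\&=\frac{\rho^2}{8\pi\alpha}\log\frac{27}{16}+O(\rho^3).\end{aligned}$$

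Since $\mathsf R$ is Lipschitz, the other terms of $f^j$ contribute to $p^j(a_i)$ an amount bounded independently of $\rho$ and $\Lambda$. Taking first $\Lambda$ large and then $\rho$ small proves (a). ∎

Put $\kappa=1/(2C_1+5)$. Fix closed squares $U_1\subset\operatorname{int}U$ and $U\subset\operatorname{int}U_0$ with $\lambda C_0\operatorname{area}(U)^{1/2}<\kappa$. Fix a piecewise polynomial $C^4$ cutoff $0\le\zeta\le1$ that is supported in $\operatorname{int}U$ and equals $1$ near $U_1$. By Lemma 2.2 there is a constant $C_2$ such that, for small $h$, $\mathcal M_0g=0$ on $U_0$ implies

$$\|1_Ug\|_\infty+\|\zeta g_y\|_\infty+\alpha\|A(\zeta g_y)\|_\infty+\lambda^{-1}\|(I+\alpha A^2)(\zeta g_y)\|_\infty\le C_2\|1_{U_0}g\|_\infty.\tag{3.1}$$

Apply Lemma 3.1 with $\tau=1/(2C_2)$. Its conditions are strict, so we may take the points and weights rational. We also take the squares and $\zeta$ rational.

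For each $i$, choose distinct nodes $a_i^0,a_i^1$ within $2h$ of $a_i$. Let $P^j=\{a_1^j,\dots,a_6^j\}$ and $X=U\cup P^0\cup P^1$. For small $h$,

$$\lambda C_0|X|^{1/2}\le\kappa.\tag{3.2}$$

Let $\sigma^j$ equal $(-1)^{i+j}$ at $a_i^j$ and zero elsewhere, and put $\sigma=\sigma^0+\sigma^1$. The pattern of the solution and the two patterns of the cycle are

$$\chi^*=1_{\{\sigma=-1\}},\qquad\beta^0=\chi^*+\sigma^0,\qquad\beta^1=\chi^*+\sigma^1+1_U.$$

Finally, put $Q=h^{-5}$.

**Lemma 3.2** *Fix $K\ge1$. For small $h$ there is a pair $\hat z^*$, supported in $X$, such that it and $\hat z^j=\mathcal M_{\beta^j}^{-1}\mathcal M_{\chi^*}\hat z^*$ have the following properties.*

1. *$\sigma\hat y^*=-Q$ on $P^0$, $\sigma\hat y^*\le-2Q$ on $P^1$, and $\hat s^*\ge Q$ on both sets. On $U$, both $-\hat y^*$ and $\hat s^*$ lie in $[2Q,(C_1+1)Q]$.*
2. *$\sigma\hat y^0=1$ on $P^1$, $\sigma\hat y^1\ge Q$ on $P^0$, and $\sigma\hat y^j\le-Q$ on $P^j$.*
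3. *$\hat y^1=-K$ and $\hat y^0\ge K$ on $U$. On $U_1$, the entries of $\hat z^0$ and $\hat z^1$ are at most $3K(1+1/\lambda)$ in absolute value.*
4. *The entries of $\hat y^*,\hat y^0,\hat y^1$ are $O(Q)$, and those of $\hat s^*$ are $O(h^{-7})$.*

**Proof:** Set $\hat s^*(a_i^j)=Q|f_i^j|/(\lambda h^2)$ and write

$$g^j=\lambda\mathcal M_{\chi^*+\sigma^j}^{-1}\,\sigma^jJ\hat z^*.$$

This pair depends only on the values of $\hat z^*$ on $P^j$. Set $\hat y^*=-Q\sigma$ on $P^0$, which determines $g^0$. Then set $\hat y^*=g_y^0+\sigma$ on $P^1$, which determines $g^1$.

Insert $Q\mathcal M_0^{-1}(\sum_if_i^j\delta_{a_i^j},0)$ into the equation for $g^j$, first for $j=0$ and then for $j=1$. By Lemma 2.2, the residual has entries $O(Q\log(1/h))$. It is supported on twelve nodes, so its 2-norm is $o(Q)$. Lemmas 2.1 and 2.2 now give

$$g_y^j=Q(p^j+o(1))\ \text{ on }\Omega,\qquad g_s^j=Q(q^j+o(1))\ \text{ on }U_0.\tag{3.3}$$

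The difference $g=g^1-g^0$ satisfies $\mathcal M_0g=0$ on $U_0$. For small $h$, Lemma 3.1(c) gives $\|1_{U_0}g\|_\infty\le\tau Q$ and $g_y\ge3K$ on $U_0$.

We use the nodes of $U$ to cancel $g$ on $U_1$. Put

$$w=\zeta(3K-g_y),\qquad \bar z=\big(-K1_U,\ \lambda^{-1}(I+\alpha A^2)w\big),\qquad e=\lambda\mathcal M_{\chi^*+\sigma^1}^{-1}J\bar z.$$

The pair $\bar z$ is supported in $U$. By (2.3) and (3.2),

$$e=(w,\alpha Aw)+e',\qquad e'=\mathcal M_{\chi^*+\sigma^1}^{-1}(0,-\lambda K1_U),\qquad\|e'\|_\infty\le K.$$

Set $\hat z^*=\bar z+g^1+e$ on $U$. Then $\hat z^*-g^1-e$ equals $\bar z$ on $U$, and

$$\mathcal M_{\beta^1}(\hat z^*-g^1-e)=\mathcal M_{\chi^*}\hat z^*-\lambda J\bar z+\lambda J\bar z.$$

Together with (2.2), this shows that

$$\hat z^0=\hat z^*-g^0,\qquad\hat z^1=\hat z^*-g^1-e.$$

The assertions on $P^0\cup P^1$ follow from these formulas, (3.3) and Lemma 3.1(a).

On $U$ we have $\hat z^0=\bar z+g+e$, and therefore

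$$\hat y^0=-K+(1-\zeta)g_y+3K\zeta+e_y'\ge K.$$

On $U_1$, the equations $g_s=\alpha Ag_y$ and $(I+\alpha A^2)g_y=0$ give $\hat z^1=(-K,3K/\lambda)$ and $\hat z^0=(2K,3K/\lambda)+e'$. This proves the third part. By (3.1), $\|1_U\hat z^0\|_\infty\le Q/2+O(1)$. Since $\hat z^*=\hat z^0+g^0$, Lemma 3.1(b) completes the first part. The fourth follows from the same formulas. ∎

## 4 Threshold networks and lattice multipoles

Next we describe the computation to be simulated and the fields that will carry its signals.

**Definition 4.1** *A network of range $b$ consists of a finite set of cells $V\subset\mathbb Z^2$, partitioned into $V^0$ and $V^1$, weights $W_{vw}\in\{-1,0,1\}$, and biases $B_v\in\mathbb Z+\frac12$ with $|B_v|\le b$. The weight $W_{vw}$ vanishes unless $v$ and $w$ lie in different parts and $|v-w|_\infty\le b$. There is a stop cell $\circ\in V^0$ with $W_{v\circ}=0$ for all $v$.*

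*At a time $k\equiv j\pmod 2$, the cells of $V^j$ hold bits $\xi_v(k)$. Initially $\xi(0)=0$, and for $v\in V^{1-j}$,*

$$\xi_v(k+1)=1\iff B_v+\sum_{w\in V^j}W_{vw}\xi_w(k)>0.$$

*The stopping time $T\le\infty$ is the first time at which the stop cell holds $1$.*

The next lemma is the usual simulation of a machine by local gates.

**Lemma 4.1** *Fix a deterministic one-tape Turing machine that accepts only with its head on the first square. There is an integer $b$ with the following property. Given an initial configuration on $m^2$ squares that the head never leaves, one can construct in polynomial time a network of range $b$ in $[0,bm]^2$ such that $T=2t+2$ if the machine accepts after $t$ steps, and $T=\infty$ otherwise.*

**Proof:** Encode configurations as words over a finite alphabet, so that the next letter at a position depends only on its letter and those of its two neighbours. Add a letter $0$, which at each position is replaced by the corresponding letter of the initial configuration.

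Assign square blocks of constant size to the positions, along a snake through an $m\times m$ array. Each block contains a cell of $V^0$ for every nonzero letter, indicating whether that letter is present. It also contains a cell of $V^1$ for every triple of letters, indicating whether that triple is centred at the position.

A triple cell is a conjunction of letter cells and their negations. A letter cell is the disjunction of the triples that produce it. The stop cell is the disjunction of the triples that produce the accepting state at the first position. A conjunction with $p$ unnegated inputs uses weights $\pm1$ and bias $\frac12-p$, and a disjunction uses weights $1$ and bias $-\frac12$. ∎

Let $\mathcal Lf(x)=4f(x)-\sum_{|x'-x|=1}f(x')$ on $\mathbb Z^2$, and let $\ell(x)=\frac1{2\pi}\log|x|$. We use the following expansion of the lattice potential kernel [12]. There is a function $\mathfrak a$ with $\mathcal L\mathfrak a=-1_{\{0\}}$ such that, for every $k$,

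$$\mathfrak a(x)=\ell(x)+\text{const}+\sum_{i=1}^k|x|^{-i}H_i(x/|x|)+O(|x|^{-k-1}),$$

where the $H_i$ are smooth on the unit circle. Taking forward differences $D^\nu$ gives

$$D^\nu\mathfrak a(x)=\partial^\nu\ell(x)+O(|x|^{-|\nu|-1})\tag{4.1}$$

for every multi-index $\nu$ of order $|\nu|\ge1$.

**Lemma 4.2** *For every $b$ there are integers $N$ and $L>2N+2$, and functions $\psi^d:\mathbb Z^2\to R$ indexed by $d\in\mathbb Z^2$ with $0<|d|_\infty\le b$, with the following properties. Each $\mathcal L\psi^d$ is rational and supported in $[-N,N]^2$, each $\psi^d(x)$ is $O(|x|^{-3})$, and*

$$\sum_d\ \sum_{v\in\mathbb Z^2\setminus\{0\}}\ \max_{|x|_\infty\le N+1}\big|\psi^d(Lv+x)-1_{\{v=d\}}\big|\le\frac1{20}.\tag{4.2}$$

**Proof:** Regard lattice points as complex numbers, and for $k\ge3$ put

$$F_d(x)=\Big(\frac dx\Big)^k\prod_{0<|v|\le|d|,\ v\ne d}\frac{1/x-1/v}{1/d-1/v}.$$

This function equals $1$ at $d$ and $0$ at the other nonzero lattice points with $|v|\le|d|$. The product is bounded on the nonzero lattice points, so $\sum_{|v|>|d|}|F_d(v)|\to0$ as $k\to\infty$.

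The real and imaginary parts of $x^{-i}$ are multiples of $\partial_1^i\ell$ and $\partial_1^{i-1}\partial_2\ell$. Take $k$ large and approximate the coefficients of $\operatorname{Re}F_d$ by rationals. This gives $N$ and rational numbers $c_\nu^d$, $3\le|\nu|\le N$, such that

$$\sum_d\sum_{v\ne0}\Big|\sum_\nu c_\nu^d\,\partial^\nu\ell(v)-1_{\{v=d\}}\Big|\le\frac1{40}.$$

Put $\psi^d=\sum_\nu c_\nu^dL^{|\nu|}D^\nu\mathfrak a$. Rationality and support follow from $\mathcal L\mathfrak a=-1_{\{0\}}$, and the decay follows from (4.1). By (4.1) and homogeneity,

$$\psi^d(Lv+x)=\sum_\nu c_\nu^d\,\partial^\nu\ell(v)+O(L^{-1}|v|^{-4})\qquad(v\ne0,\ |x|_\infty\le N+1).$$

Hence (4.2) holds for large $L$. ∎

## 5 Lower bounds for the Newton-like method

We now place a network in $U_1$ and show that (1.3) runs it.

**Theorem 5.1** *Fix $\alpha,\lambda>0$ and $b$. There are $c_0,C,h_0>0$ such that, for $h\le h_0$, every network of range $b$ in $[0,c_0/h]^2$ admits targets $y_d,u_d$ with the following properties.*

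1. *Problem (1.1) has exactly one stationary point $z^*$. It satisfies $s^*>0$ and $r\le|y_i^*|\le Cr$ for all $i$, where $r=\bar r=h^{-5}$.*
2. *Let $0\le\epsilon\le\frac18$ and $t>2\epsilon$. There is a start $z^0$ that differs from $z^*$ in six components of $y$, with $\|z^0-z^*\|_\infty=r+t$, from which (1.3) is well defined. If $T<\infty$, the method first reaches $z^*$ after between $T+1$ and $T+3$ steps. If $T=\infty$, it does not converge.*
3. *If $\alpha$ and $\lambda$ are rational, then $y_d,u_d,z^*$ have rational entries of $O(\log n)$ bits and can be computed in polynomial time.*

**Proof:** *Step 1. Constants.* The functions $\mathsf R(a_i,\cdot)$ are linearly independent on $\operatorname{int}U_1$. Indeed, a combination that vanishes there vanishes on $\Omega$ by analyticity and continuity, and applying $1+\alpha\Delta^2$ shows that its coefficients are zero. Hence there are distinct rational points $x_1,\dots,x_6\in\operatorname{int}U_1$ and rational numbers $\gamma_l$ with

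$$(-1)^i\sum_l\gamma_l\,\mathsf R(a_i,x_l)>3,\qquad i=1,\dots,6.\tag{5.1}$$

Take $N,L,\psi^d$ from Lemma 4.2 and fix an integer

$$K_0\ge1+6\sum_d\sum_{x\in\mathbb Z^2}|\psi^d(x)|+C_0\sum_l|\gamma_l|.$$

Apply Lemma 3.2 with $K=K_0+b+1$. We will choose a small rational $\eta>0$ and then $h_0$, and we set $c_0=\eta/L$. To begin with, the squares $Y_l$ with centre $x_l$ and side $6\eta$ must be disjoint and lie in $U_1$. All estimates below are uniform in the network and its bits.

*Step 2. The targets.* We use six copies of the network. Let $o_l$ be a node nearest to $x_l$. The *cluster* $(l,v)$ consists of the nodes within $(N+1)h$ of $o_l+hLv$ in the maximum norm. The clusters are disjoint, and those of copy $l$ lie within $2\eta$ of $x_l$. On the lattice $h\mathbb Z^2$, define

$$\psi_{l,w}(x)=\sum_{v:\,W_{vw}\ne0}W_{vw}\,\psi^{v-w}\Big(\frac{x-o_l}h-Lw\Big),\qquad\omega_{l,w}=\alpha h^{-2}\mathcal L\psi_{l,w}.$$

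Both $\omega_{l,w}$ and $A\omega_{l,w}$ are supported in the cluster $(l,w)$. For the stop cells, put

$$\Gamma=\sum_l\gamma_l\,\delta_{o_l+hL\circ},\qquad\pi^j=R_{\beta^j}\Gamma.$$

By (2.4), Lemma 2.2 and (5.1), for small $\eta$ and $h$,

$$\sigma\pi^0\le-3\quad\text{on }P^1.\tag{5.2}$$

Define a pair $\theta$ as follows. On a cluster $(l,v)$ with $v\in V^{1-j}$, let

$$\theta_y=B_v-\hat y^j-j(\bar\psi_{l,v}+\pi^1),\qquad\lambda\theta_s=-(A+\lambda I)\omega_{l,v}-\Gamma.\tag{5.3}$$

Here $\bar\psi_{l,v}$ approximates $\psi_{l,v}$ on the cluster within $1/20$ and is taken from a fixed finite table of rationals. On the rest of $X$, let $\theta=0$. Outside $X$, let $\theta=(-C_3Q,h^{-7})$, where the integer constant $C_3$ satisfies $\|\hat y^j\|_\infty\le(C_3-2)Q$ for $j=0,1$.

Let $z^*$ be $\hat z^*+\theta$, rounded to integer multiples of $h$, and set $(y_d,u_d)=\mathcal M_{\chi^*}z^*$. By (2.2) and (2.3), the rounding changes each $Z(\chi)$ by $O(h)$.

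On the clusters, $\theta_y$ is bounded independently of $\eta$ and $h$, and $\theta_s=O(h^{-4})=o(Q)$. Lemma 3.2 therefore shows that $z^*$ is stationary, $s^*>0$, and $Q\le|y_i^*|\le CQ$. Also, $y^*=-Q\sigma$ on $P^0$, so $r=\bar r=Q$, and

$$\|1_Uz^*\|_\infty\le(C_1+2)Q.\tag{5.4}$$

For rational $\alpha$ and $\lambda$, the construction uses only fixed rational constants and rational linear algebra. All entries of $z^*$ are $O(h^{-7})$. This proves the third assertion.

*Step 3. One Newton step.* Given bits $\xi_v$ on $V^j$, put $\xi_v=j$ on $V^{1-j}$. Let $\chi$ equal $\xi_v$ on each cluster $(l,v)$ and $\beta^j$ elsewhere. We call $\chi$ the pattern of type $j$ encoding $\xi$. Put

$$\omega=\sum_{l,w}\xi_w\omega_{l,w},\qquad\tilde y=\alpha^{-1}A^{-1}\omega.$$

Outside $Y_l$, copy $l$ contributes $O(h^{-2})$ terms of size $O(h^3)$ to $\sum\xi_w\psi_{l,w}$. In particular this sum is $o(1)$ on $\partial\Omega$, and by the discrete maximum principle it differs from $\tilde y$ by $o(1)$. Consequently $\tilde y=o(1)$ outside $\bigcup Y_l$, and $|\tilde y|+|\pi^j|\le K_0$ everywhere. By (4.2), on the cluster $(l,v)$,

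$$\Big|\tilde y-\xi_v\psi_{l,v}-\sum_wW_{vw}\xi_w\Big|\le\frac1{20}+o(1).\tag{5.5}$$

Consider the approximate solution $z'=\hat z^j+\theta+(\tilde y,\omega)$. We have $\chi^*\theta=0$, $\chi\omega=\omega$ and $\lambda\chi\theta_s=-(A+\lambda I)\omega-\xi_\circ\Gamma$. Hence

$$\mathcal M_\chi z'-\mathcal M_{\chi^*}(\hat z^*+\theta)=\lambda(\chi-\beta^j)J\hat z^j+\big(\tilde y,\ \lambda\chi(\theta_y+\tilde y)\big)-\xi_\circ(\Gamma,0).$$

The first two terms on the right are bounded independently of $\eta$ and $h$ on $\bigcup Y_l$, and are $o(1)$ elsewhere. Their 2-norm is thus at most $C'\eta+o(1)$, with $C'$ independent of $\eta$. By (2.4), $\|R_\chi\Gamma-\pi^j\|_\infty$ satisfies a bound of the same form. Using (2.3), we can now fix $\eta$ and then $h_0$ so that

$$\big\|Z(\chi)_y-(\hat y^j+\theta_y+\tilde y+\xi_\circ\pi^j)\big\|_\infty\le\frac1{20}.\tag{5.6}$$

*Step 4. The run.* Suppose the network has not stopped, so that $\xi_\circ=j$. We read the signs of $y=Z(\chi)_y$ from (5.6).

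- On a cluster with $v\in V^{1-j}$, (5.3) and (5.5) show that $y$ is within $1/4$ of the half-integer $B_v+\sum_wW_{vw}\xi_w$.
- On a cluster with $v\in V^j$, $y$ is within $b+2K_0+1$ of $\hat y^j-\hat y^{1-j}$. Since $\hat y^0-\hat y^1\ge2K$, we have $(-1)^jy\ge1$.
- On the rest of $U$, $y$ is within $K_0+1$ of $\hat y^j$, and again $(-1)^jy\ge1$.
- On $P^0\cup P^1$, $y$ differs from $\hat y^j$ by at most $1/4$ if $j=0$, and by $O(1)$ if $j=1$. By Lemma 3.2 it has the sign of $\hat y^j$, and $|y|\ge3/4$.
- Outside $X$, $y\le-Q$.

Every component has absolute value at least $1/4\ge2\epsilon$. Thus $y$ has the pattern of type $1-j$ that encodes the next bits of the network.

Obtain $z^0$ from $z^*$ by setting $y^0=t\sigma$ on $P^0$. Then $\|z^0-z^*\|_\infty=r+t$, and $y^0$ has pattern $\beta^0$, which encodes $\xi(0)=0$. By induction, the pattern of $y^k$ encodes $\xi(k)$ for all finite $k\le T$. None of these patterns is $\chi^*$. If $T=\infty$, then from the first step on the values on $P^0$ alternate in sign and stay away from zero, so the method does not converge.

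If $T<\infty$, the pattern of $y^T$ has type $0$ and $\xi_\circ=1$. By (5.2), (5.6) and Lemma 3.2, $\sigma y^{T+1}\le-1$ on $P^0\cup P^1$, and $y^{T+1}<0$ outside $X$. So $E(y^{T+1})$ and $E_\epsilon(y^{T+1})$ agree with $\chi^*$ outside $U$. Whatever their values on $U$, the next system (1.3) has the form $(I+\mathcal N)z=z^*$, where (2.3) and (3.2) give

$$\|\mathcal Nz\|_\infty\le\kappa\|1_Uz\|_\infty.$$

This system is nonsingular, and by (5.4),

$$\|z^{T+2}-z^*\|_\infty\le\frac\kappa{1-\kappa}(C_1+2)Q=\frac Q2.$$

Proposition 2.1 gives $z^{T+3}=z^*$.

*Step 5. Uniqueness.* Let $z$ be stationary with matrix $\chi$, and put $(y',s')=z-z^*$. Subtract the two systems (1.2), test their first and second equations with $y'$ and $s'$, and subtract again. This gives

$$\|y'\|_2^2+\frac1\alpha\|s'\|_2^2=\lambda\langle\chi-\chi^*,\ sy^*-s^*y\rangle=-\lambda\big\langle|\chi-\chi^*|,\ s|y^*|+s^*|y|\big\rangle.$$

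Since $s^*>0$, the set $\Sigma=\{s<0,\ \chi\ne\chi^*\}$ satisfies

$$\|s'\|_2^2\le\alpha\lambda\,\langle1_\Sigma|y^*|,\ |s'|\rangle.\tag{5.7}$$

It follows that $\|s'\|_2=O(h^{-5})$ and $\|s'\|_\infty=O(h^{-6})$. Outside $X$ we have $s^*=h^{-7}$, so $\Sigma\subset X$ for small $h$.

On $\Sigma$ we have $yy^*\le0$, and hence $|y^*|\le|y'|$. The two state equations give $G_{\tilde\chi}y'=s'/\alpha$ for some $\tilde\chi\in[0,1]^n$, so $\|y'\|_\infty\le C_0\|s'\|_2/\alpha$. Now (5.7) and (3.2) yield $\|s'\|_2^2\le\kappa\|s'\|_2^2$. Therefore $s'=0$ and $y'=0$. ∎

Multiplying $y_d,u_d,z^0$ and $\epsilon$ by the same positive number multiplies all iterates and stationary points by that number. The restriction $\epsilon\le1/8$ is therefore only a normalization.

**Theorem 5.2** *For all $\alpha,\lambda>0$ there are $c,h_0>0$ such that, for every $h\le h_0$ and every $\bar\epsilon>0$, some targets $y_d,u_d$ have the following properties.*

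1. *Problem (1.1) has exactly one stationary point $z^*$. It is nondegenerate, $s^*>0$, and $r=\bar r\ge8\bar\epsilon h^{-5}$.*
2. *For every $\epsilon\in[0,\bar\epsilon]$ and every $t>2\epsilon$, there is a start that differs from $z^*$ in six components, with $\|z^0-z^*\|_\infty=r+t$, from which (1.3) reaches $z^*$, but only after at least $2^{cn}$ steps.*

*For fixed rational $\alpha,\lambda,\bar\epsilon$, the targets have entries of $O(\log n)$ bits.*

**Proof:** Apply Lemma 4.1 to a machine that counts in binary between two end markers and accepts on overflow. With $m=\lfloor c_0/(bh)\rfloor$, the network lies in $[0,c_0/h]^2$ and satisfies $2^{m^2-2}\le T<\infty$. Since $n<h^{-2}$, we have $m^2-2\ge cn$ for a suitable $c>0$ and small $h$. Apply Theorem 5.1 and multiply the targets by $8\bar\epsilon$. ∎

**Theorem 5.3** *Fix rational $\alpha,\lambda>0$ and $\epsilon\ge0$. Given a grid, rational $y_d,u_d,z^0$ and a nondegenerate stationary point $z^*$, it is PSPACE-hard to decide whether (1.3) reaches $z^*$ from $z^0$. This remains true when $z^*$ is the only stationary point, $s^*>0$, and all entries have $O(\log n)$ bits. For $\epsilon=0$ the problem is PSPACE-complete.*

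**Proof:** Fix a polynomial-space machine that decides a PSPACE-complete language [13]. For a given input, choose $m$ polynomially large so that $m^2$ squares suffice. Choose an integer $1/h=O(m)$ with $h\le h_0$ and $bm\le c_0/h$. Lemma 4.1 and Theorem 5.1 with $t=1$, followed by scaling by an integer greater than $8\epsilon$, give a polynomial-time reduction.

For $\epsilon=0$, the next pattern is computable from the current one in polynomial time. By Proposition 2.1 it suffices to simulate $2^n$ steps, which requires only polynomial space. ∎

**Final Remark** At a nondegenerate stationary point of (1.1), the one-step radius is at least $r-2\epsilon$, and no radius above $r+2\epsilon$ admits a subexponential worst-case bound. For $\epsilon=0$, the longest successful runs have length $2^{\Theta(n)}$. No mesh-independent condition on $\alpha,\lambda>0$ changes this, even together with uniqueness of the stationary point and the sign condition for global optimality. Our targets depend on the mesh and vary on the scale of the grid, and the starts are specially chosen. The theorems make no claim about fixed smooth targets, the start $z^0=0$, or variants of the method with a line search.
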